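# The Gini Covariance Matrix and the Distribution at Which It Is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine equivariant Gini covariance matrix is the symmetrized maximum likelihood estimator of the Kotz distribution, but it is not efficient at that distribution. We ask whether it is efficient anywhere. In every dimension $d\ge2$, we show that its shape attains the information bound at exactly one elliptical distribution, up to affine transformations. This distribution is a log-concave normal scale mixture with Kotz tails, and its score lies between those of two explicit hyperbolic distributions. Existence and uniqueness hold for the whole power family that joins Dümbgen's estimator to the sample covariance matrix. For Dümbgen's estimator the answer is explicit: it is efficient at the multivariate $t$ distribution with $d+2$ degrees of freedom, and nowhere else. We also treat the scale, including the univariate Gini mean difference, and show that the Gini covariance matrix is never efficient for shape and scale together.

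## 1 Introduction

The Gini mean difference (GMD) is often recommended for its efficiency. It loses about 2% against the standard deviation at the normal distribution and does better under heavier tails (Gerstenberger and Vogel, 2015). Dang, Sang and Weatherall (2016) extended it to a Gini covariance matrix and obtained an affine equivariant version by transformation and retransformation (TR). Their TR Gini estimator applies the likelihood equation of the Kotz density, proportional to $e^{-\|x\|}$, to pairwise differences. In the plane, its efficiency relative to the sample covariance matrix is 0.98 at the normal distribution. At the Kotz distribution it is 1.21, against 1.25 for maximum likelihood. It is thus close to optimal at both models and optimal at neither.

In this paper we ask at which distribution, if any, the TR Gini estimator is fully efficient. The corresponding location question has a classical answer. The median is efficient at the Laplace distribution, and its pairwise version, the estimator of Hodges and Lehmann (1963), is efficient at the logistic distribution. For an ordinary M-estimator of scatter, the efficient density can be read off the weight function. After symmetrization the influence function depends on the whole distribution, so efficiency becomes a nonlinear integral equation for the density.

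We show that this equation has exactly one solution up to scale. The main tool is a formula that expresses the influence function through a single marginal distribution. It turns the equation into a fixed point problem for a contraction. The same formula shows that the estimator of Dümbgen (1998), which needs no location, tuning constant or moment, is fully efficient at a $t$ distribution. By contrast, the estimator of Tyler (1987), of which it is the symmetrization, is efficient nowhere.

Sirkiä *et al.* (2007) derived the influence functions and limit distributions of symmetrized M-estimators, and Dümbgen *et al.* (2015) gave a general asymptotic theory. The efficiencies in Sirkiä *et al.* (2007) and Dang *et al.* (2016) are numerical values at selected distributions. Hallin *et al.* (2006) solved the opposite problem to ours: given a density, they construct a rank estimator of shape that is efficient there. Chernoff *et al.* (1967) did the same for univariate L-estimators, a class that contains the GMD. To our knowledge, the efficient distributions of the Gini and Dümbgen estimators have not been determined before. Our fixed point argument adapts the contraction principle for monotone maps of Thompson (1963) and Bushell (1973). The uniqueness proof for Dümbgen's estimator is a sliding argument in the spirit of Berestycki and Nirenberg (1991).

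Section 2 describes the estimators and the efficiency equation. Section 3 gives the formula for the influence function, and Section 4 determines the efficient distributions. Section 5 concludes. Proofs are in the Appendix.

## 2 Symmetrized Shape Estimators

### 2.1 The Information Bound

By affine equivariance it suffices to consider a spherical distribution $F$ on $\mathbb R^d$ with density $g(\|x\|^2)$. Throughout, $X=(X_1,\dots,X_d)^T$ and $X'$ are independent with distribution $F$, and $R=\|X\|$. We write $r=\|x\|$ and $u=x/r$. Unless stated otherwise, $d\ge2$.

**Definition 2.1.** The distribution $F$ is *regular* if $g$ is locally absolutely continuous on $(0,\infty)$ and its radial score
$$\psi(r)=-2r^2g'(r^2)/g(r^2)$$
satisfies $J=\mathbb E\psi(R)^2<\infty$. We set $\psi=0$ where $g$ vanishes.

The score for the entry $\Sigma_{12}$ of the scatter parameter at $\Sigma=I_d$ is $\psi(r)u_1u_2$. It is orthogonal to the scores of the other entries and of the location. The limit distribution of an affine equivariant shape estimator is determined by the asymptotic variance $\tau$ of one off-diagonal element. The information bound is
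$$\tau\ge d(d+2)/J,$$
and it can be attained (Hallin *et al.*, 2006).

### 2.2 The Power Family

For $0\le p\le2$ and a sample $X^{(1)},\dots,X^{(n)}$, let $\hat W_p$ be the solution $W$, with trace $d$, of
$$\sum_{i<j}\|Z_{ij}\|^{p}\Big(\frac{Z_{ij}Z_{ij}^T}{\|Z_{ij}\|^2}-\frac{I_d}{d}\Big)=0,\qquad Z_{ij}=W^{-1/2}(X^{(i)}-X^{(j)}).$$
This is the shape of the symmetrized M-estimator with weight $w_1(t)=t^p$. The cases $p=0,1,2$ give Dümbgen's estimator, the TR Gini shape estimator and the shape of the sample covariance matrix.

Whenever we consider $\hat W_p$, we assume $\mathbb ER^{2p}<\infty$. Put $c_p=\mathbb E\|X-X'\|^p$ and
$$a_p(r)=\mathbb E\big[\{(r-X_1)^2-X_2^2\}\,\|re_1-X\|^{p-2}\big].\tag{1}$$
By Theorem 2 of Sirkiä *et al.* (2007), an off-diagonal element has influence function
$$\frac{2d(d+2)}{(d+p)c_p}\,a_p(r)\,u_1u_2,$$
whose variance is
$$\tau_p(F)=\frac{4d(d+2)}{(d+p)^2c_p^2}\,\mathbb Ea_p(R)^2.\tag{2}$$
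For $p=1$, this influence function and the asymptotic normality with variance (2) are Corollaries 3.1 and 4.1 of Dang *et al.* (2016). Our results on shape concern the efficiency
$$e_p(F)=\frac{d(d+2)}{J\,\tau_p(F)}.$$
We call $\hat W_p$ *efficient* at $F$ if $e_p(F)=1$.

**Proposition 2.1.** *If $F$ is regular, then $\mathbb E[a_p(R)\psi(R)]=(d+p)c_p/2$, and hence*
$$e_p(F)=\frac{\{\mathbb E[a_p(R)\psi(R)]\}^2}{\mathbb Ea_p(R)^2\;\mathbb E\psi(R)^2}.$$
*The estimator is efficient if and only if, for some $\kappa>0$,*
$$-2r^2g'(r^2)=\kappa\,a_p(r)\,g(r^2)\quad\text{for almost every }r>0.\tag{3}$$

## 3 Influence Function

The integrand in (1) changes sign, so it is not evident that $a_p$ is positive, or how it responds when $F$ becomes more dispersed. The next theorem settles both points. For $0\le p<2$, put
$$q=1-p/2,\qquad m=(d+p)/2,\qquad Y=R^2B,$$
where $B\sim\mathrm{Beta}(q,m-1)$ is independent of $R$. If $m=1$, we take $B=1$.

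**Theorem 3.1.** *For $0\le p<2$ and every spherical density with $\mathbb ER^p<\infty$,*
$$a_p(r)=r^p\,\mathbb E\,(1-Y/r^2)_+^{\,m}.\tag{4}$$
*In particular, for the TR Gini and Dümbgen estimators,*
$$a_1(r)=r\,\mathbb E\Big(1-\frac{X_1^2}{r^2}\Big)_+^{(d+1)/2},\qquad a_0(r)=\mathbb E\Big(1-\frac{X_1^2+X_2^2}{r^2}\Big)_+^{d/2}.$$

**Remark 3.1.** The expectation in (4) is a transform of the kind studied by Williamson (1956). It is a distribution function in $r$, and it decreases when $R$ increases stochastically. Up to a constant, symmetrization therefore multiplies the weight $r^p$ by a smoothed rank of $r$.

## 4 Efficient Distributions

### 4.1 The TR Gini Shape Estimator

**Theorem 4.1.** *Let $d\ge2$ and $0<p<2$. Up to scale, there is exactly one regular spherical distribution at which $\hat W_p$ is efficient. It is a normal scale mixture, and its scale can be fixed by requiring $\psi=a_p$.*

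For $p=1$ we denote this distribution by $F_G$. It is the only spherical distribution that satisfies
$$-\frac{d}{dr}\log g(r^2)=\mathbb E\Big(1-\frac{X_1^2}{r^2}\Big)_+^{(d+1)/2},\qquad r>0.\tag{5}$$

**Remark 4.1.** The proof is constructive. Start from the density proportional to $\exp(-\sqrt{1+\|x\|^2})$, evaluate the right side of (5), integrate to obtain a new density, and repeat. After $n$ steps the relative error of the score is $O(2^{-n})$, uniformly in $r$.

We have no closed form for $F_G$, but it can be described closely.

**Theorem 4.2.** *The distribution $F_G$ is log-concave. Its density satisfies $g(r^2)\sim Ce^{-r}$ as $r\to\infty$, with $0<C<\infty$. Its score satisfies*
$$\frac{r^2}{\sqrt{r^2+2(d+3)(d+4)}}\le\psi(r)\le\frac{r^2}{\sqrt{r^2+2d(d+1)}},\qquad r>0.\tag{6}$$

**Remark 4.2.** The bounds in (6) are the scores of symmetric hyperbolic densities, proportional to $\exp(-\sqrt{\delta^2+\|x\|^2})$ (Barndorff-Nielsen, 1977). Their ratio is $1+O(1/d)$, uniformly in $r$. Like the logistic distribution, $F_G$ has a smooth center and exponential tails.

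High efficiency is possible only near $F_G$.

**Proposition 4.1.** *Fix $d$, and let $F_n$ be regular spherical distributions with finite second moments. If $e_1(F_n)\to1$, then suitable rescalings of $F_n$ converge weakly to $F_G$.*

**Remark 4.3.** The loss at the Kotz distribution cannot be removed by changing the weight. If $|w_1|$ is bounded by a polynomial, the off-diagonal influence function there is a multiple of the convolution of $w_1(\|z\|)z_1z_2/\|z\|^2$ with $e^{-\|z\|}$. This convolution is continuously differentiable. The Kotz score $x_1x_2/\|x\|$ is not.

### 4.2 Dümbgen's Estimator

At $p=0$ the contraction argument fails, but the equation has an explicit solution.

**Theorem 4.3.** *Let $d\ge2$. Dümbgen's estimator is efficient at a regular spherical distribution if and only if, up to scale, the density is proportional to*
$$(1+\|x\|^2)^{-(d+1)}.$$
*This is the $t$ distribution with $d+2$ degrees of freedom. At this density,*
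$$a_0(r)=\frac{r^2}{1+r^2},\qquad \tau_0=\frac{d+2}{d+1}.$$

**Remark 4.4.** This distribution is a $d$-dimensional marginal of the density proportional to $(1+\|y\|^2)^{-(d+2)}$ on $\mathbb R^{d+2}$. The latter is the extremal of the logarithmic Hardy–Littlewood–Sobolev inequality (Carlen and Loss, 1992), and its explicit logarithmic potential suggested the solution. The proof does not use this connection.

**Remark 4.5.** For $d\ge3$, the covariance shape estimator has $\tau=d/(d-2)$ at this distribution. The relative efficiency of Dümbgen's estimator is therefore exactly $d(d+1)/(d^2-4)$. This is $12/5$ for $d=3$ and $5/3$ for $d=4$. The corresponding numerical values in Table 1 of Dang *et al.* (2016) are 2.38 and 1.69.

### 4.3 Scale and the Gini Mean Difference

Now let $d\ge1$, and let the TR Gini functional $\Sigma_G$ be normalized so that $\Sigma_G(F)=I_d$. By Corollary 3.1 of Dang *et al.* (2016) and the remark following it, the scale $\operatorname{tr}(\Sigma_G)/d$ has influence function
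$$4\{D(r)/c_1-1\},\qquad D(r)=\mathbb E\|re_1-X\|.$$
The information bound for $\theta$ in the model $\Sigma=\theta I_d$, at $\theta=1$, is $4/\operatorname{Var}\psi(R)$.

**Theorem 4.4.** *Consider regular spherical distributions with finite second moments.*

*(i) Let $d\ge1$. Among those with $0<g(0+)<\infty$, there is exactly one, up to scale, at which the TR Gini estimator of scale is efficient. It is a log-concave normal scale mixture. With a suitable scale,*
$$\psi(r)=D(r)-D(0),\qquad g(r^2)\sim Cr^{\mathbb ER}e^{-r}\quad(r\to\infty).$$

*(ii) If $d\ge2$, there is none at which the TR Gini estimator is efficient for both shape and scale.*

**Remark 4.6.** For $d=1$, part (i) identifies the symmetric density $f$, positive and finite at its center, at which the GMD is efficient. It is $f=\psi''/2$, where $\psi(x)=\mathbb E|x-X|-\mathbb E|X|$ solves
$$x\psi'''+\psi\psi''=0,\qquad \psi(0)=\psi'(0)=0,\quad \psi'(\infty)=1.$$

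## 5 Conclusion

We can now give the efficient distribution of every shape estimator in the asymptotic comparison of Dang *et al.* (2016).

| Shape estimator | Efficient distribution, up to affine transformations |
|---|---|
| Covariance | normal |
| Tyler | none |
| Kotz | density $\propto e^{-r}$ |
| Zonoid | density $\propto r^de^{-r}$ |
| Dümbgen | $t$ with $d+2$ degrees of freedom |
| TR Gini | $F_G$ |

The first four rows are elementary and are checked at the end of the Appendix. The last two are Theorems 4.3 and 4.1. They show that symmetrization, usually adopted to avoid estimating the location, also changes the model at which an estimator is optimal. Our uniqueness proofs use the homogeneity of the weight. We do not know whether uniqueness holds for the symmetrized Huber or $t$ estimators.

## 6 Appendix

We begin with an integration by parts formula.

**Lemma 6.1.** *Let $d\ge1$, and let $F$ be regular with $\mathbb ER^{2p}<\infty$. Let $H$ be continuously differentiable off the origin, with $|H(z)|+\|z\|\|\nabla H(z)\|\le C(1+\|z\|^p)$. For a diagonal matrix $A$, put $S(x)=\psi(r)u^TAu-\operatorname{tr}A$. Then, with $Z=X-X'$,*
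$$\mathbb E\langle AZ,\nabla H(Z)\rangle=\mathbb E[H(Z)\{S(X)+S(X')\}].\tag{7}$$
*If $H(x)=h(\|x\|)$, then also*
$$\mathbb E[h(R)\psi(R)]=\mathbb E[d\,h(R)+Rh'(R)].\tag{8}$$
*In particular, $\mathbb E\psi(R)=d$.*

**Proof.** The density of $e^{tA}X$ is $f_t(x)=e^{-t\operatorname{tr}A}g(\|e^{-tA}x\|^2)$. For $x\neq0$, the argument of $g$ is a smooth, positive, convex function of $t$. Hence $f_t(x)$ is locally absolutely continuous in $t$. Since $g'=0$ almost everywhere on $\{g=0\}$, its derivative is $S(e^{-tA}x)f_t(x)$ almost everywhere. Fubini's theorem gives
$$\mathbb EH(e^{tA}Z)-\mathbb EH(Z)=\int_0^t\mathbb E[H(e^{sA}Z)\{S(X)+S(X')\}]\,ds.$$
By the Cauchy–Schwarz inequality and dominated convergence, the integrand is finite and continuous in $s$. Differentiating at $t=0$ gives (7). The same argument with $X$ in place of $Z$ and $A=I_d$ gives (8). $\square$

**Proof of Proposition 2.1.** Take $H(z)=(z_1^2-z_2^2)\|z\|^{p-2}$ and $A=\operatorname{diag}(1,-1,0,\dots,0)$. For $U$ uniform on the unit sphere, $\mathbb E(U_1^2-U_2^2)^2=4/\{d(d+2)\}$. Since $Z$ is spherical, the left side of (7) is
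$$c_p\,\mathbb E\big[2(U_1^2+U_2^2)+(p-2)(U_1^2-U_2^2)^2\big]=\frac{4(d+p)c_p}{d(d+2)}.$$
By orthogonal equivariance, $\mathbb E[(x-X)(x-X)^T\|x-X\|^{p-2}]$ equals $a_p(r)uu^T$ plus a multiple of $I_d$. Thus $\mathbb EH(x-X)=a_p(r)(u_1^2-u_2^2)$, and the right side of (7) is
$$\frac{8\,\mathbb E[a_p(R)\psi(R)]}{d(d+2)}.$$
This proves the identity, and (2) gives the formula for $e_p$.

Equality in the Cauchy–Schwarz inequality means that $\psi(R)=\kappa a_p(R)$ almost surely. The identity forces $\kappa>0$. Since $g'=0$ almost everywhere on $\{g=0\}$, this is equivalent to (3). $\square$

**Proof of Theorem 3.1.** First let $X\sim N(0,I_d/2)$ and $Z=re_1-X$. Completing the square gives
$$\mathbb E\big[(Z_1^2-Z_2^2)e^{-t\|Z\|^2}\big]=r^2(1+t)^{-d/2-2}e^{-tr^2/(1+t)}.$$
Use $\|z\|^{p-2}=\Gamma(q)^{-1}\int_0^\infty t^{q-1}e^{-t\|z\|^2}dt$, and then substitute $v=t/(1+t)$:
$$\begin{aligned}\frac{a_p(r)}{r^2}&=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}(1+t)^{-d/2-2}e^{-tr^2/(1+t)}\,dt\\&=\frac1{\Gamma(q)}\int_0^1v^{q-1}(1-v)^me^{-vr^2}\,dv.\end{aligned}\tag{9}$$
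Here $R^2\sim\mathrm{Gamma}(d/2)$ and $q+m-1=d/2$, so $Y\sim\mathrm{Gamma}(q)$. The substitution $y=vr^2$ shows that (9) is (4). Both sides of (4) are homogeneous of degree $p$ in $(r,X)$, so (4) holds for every spherical normal distribution.

Now fix $r$. Let $\phi(s)$ be the difference between the right sides of (1) and (4) when $X$ is uniform on the sphere of radius $\sqrt s$. Then $|\phi(s)|\le C(1+s)$, and the normal case says that
$$\int_0^\infty\phi(s)s^{d/2-1}e^{-\lambda s}\,ds=0\qquad\text{for all }\lambda>0.$$
By uniqueness of Laplace transforms, $\phi=0$ almost everywhere. Integrating against the density of $R^2$ proves (4).

Finally, $B$ is distributed as $U_1^2$ when $p=1$, and as $U_1^2+U_2^2$ when $p=0$. This gives the two special cases. $\square$

The next lemma covers shape and scale together. Let $d\ge1$, $0\le p<2$ and $m\ge1$. Let $k:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with $k(0)=1$ and $k=0$ on $[1,\infty)$. Put
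$$a_F(r)=r^p\,\mathbb Ek(Y/r^2).$$
The density of $Y$ is $y^{q-1}G(y)$, where
$$G(y)=C_{d,p}\int_0^\infty t^{m-2}g(y+t)\,dt\quad(m>1),\qquad G(y)=C_{d,p}\,g(y)\quad(m=1).$$
Consequently,
$$\frac{a_F(r)}{r^2}=\int_0^1v^{q-1}k(v)\,G(vr^2)\,dv.\tag{10}$$
If $g$ is positive, bounded and nonincreasing, then so are $G$ and $a_F(r)/r^2$. For boundedness we use $m-2<d/2-1$ and $\int t^{d/2-1}g(t)\,dt<\infty$.

**Lemma 6.2.** *Suppose in addition that $p>0$. There is exactly one spherical density with locally absolutely continuous $g$ such that*
$$-2r^2g'(r^2)=a_F(r)g(r^2)\quad\text{almost everywhere.}\tag{11}$$
*It is regular, has all moments and is a normal scale mixture. The function $\psi(r)/r^p$ is nondecreasing.*

**Proof.** Let $\mathcal C$ be the set of positive functions $\psi$ on $(0,\infty)$ such that $\psi(r)/r^p$ is nondecreasing and bounded, and $\psi(r)/r^2$ is nonincreasing and bounded. Every $\psi\in\mathcal C$ lies between two positive multiples of $\min(r^2,r^p)$ and satisfies
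$$\lambda^p\psi(r)\le\psi(\lambda r)\le\lambda^2\psi(r)\qquad(\lambda\ge1).\tag{12}$$
Let $\Delta(\psi_1,\psi_2)$ be the least $\log\lambda\ge0$ such that
$$\psi_1(r)\le\psi_2(\lambda r)\quad\text{and}\quad\psi_2(r)\le\psi_1(\lambda r)\qquad\text{for all }r.$$
This is a metric, and (12) gives
$$p\,\Delta(\psi_1,\psi_2)\le\sup_r|\log\psi_1(r)-\log\psi_2(r)|\le2\Delta(\psi_1,\psi_2).$$
The set $\mathcal C$ is closed under uniform convergence of logarithms, so $\Delta$ is complete.

For $\psi\in\mathcal C$, let $F_\psi$ have density proportional to $\exp\{-\int_0^{\|x\|}\psi(t)\,dt/t\}$. It is regular, has score $\psi$ and has all moments. Define $T\psi=a_{F_\psi}$. The definition of $a_F$ and (10) show that $T\psi\in\mathcal C$.

Suppose that $\psi_1(r)\le\psi_2(\lambda r)$ for all $r$, with $\lambda\ge1$. Let $R_1,R_2$ be the radii under $F_{\psi_1},F_{\psi_2}$. The function $\psi_2(\lambda r)$ is the score of the distribution with radius $R_2/\lambda$. The ratio of the density of $R_1$ to that of $R_2/\lambda$ is therefore nondecreasing, so $R_1$ is stochastically at least as large as $R_2/\lambda$. Since $k$ is nonincreasing,
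$$T\psi_1(r)\le r^p\,\mathbb Ek\Big(\frac{R_2^2B}{\lambda^2r^2}\Big)=\lambda^{-p}\,T\psi_2(\lambda r)\le T\psi_2(\lambda^qr).\tag{13}$$
The last step is (12) with the factor $\lambda^{1-q}=\lambda^{p/2}$. By symmetry,
$$\Delta(T\psi_1,T\psi_2)\le q\,\Delta(\psi_1,\psi_2).$$
As $q<1$, the map $T$ has a unique fixed point, and its iterates converge at rate $q^n$. The fixed point yields a solution of (11).

Conversely, let $F$ solve (11). Since $0\le a_F(r)\le r^p$, integration gives
$$g(r^2)=C\exp\Big\{-\int_0^ra_F(t)\,dt/t\Big\}.$$
Thus $g$ is positive, bounded and nonincreasing. It follows that $a_F\in\mathcal C$ and that $a_F$ is the fixed point.

It remains to prove the mixture property. Consider those $\psi\in\mathcal C$ for which $\psi(\sqrt s)/s$ is completely monotone in $s$. They form a closed set, which contains $r^2(1+r^2)^{-q}$. For such a $\psi$, the function $-\log g$ has a completely monotone derivative, so $g$ is completely monotone. Then $G$ is completely monotone, and by (10) so is $T\psi(\sqrt s)/s$. The set is thus invariant under $T$ and contains the fixed point. Bernstein's theorem, with $g(\infty)=0$, shows that the solution is a normal scale mixture. $\square$

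**Proof of Theorem 4.1.** Replacing $X$ by $\lambda X$ changes $\psi(r)$ into $\psi(r/\lambda)$ and $a_p(r)$ into $\lambda^pa_p(r/\lambda)$. Hence exactly one rescaling makes $\kappa=1$ in (3). By Theorem 3.1, equation (3) is then (11) with $k(v)=(1-v)_+^m$, and Lemma 6.2 applies. The rate in Remark 4.1 is the case $q=1/2$. $\square$

**Proof of Theorem 4.2.** The derivative of $-\log g(r^2)$ is $\psi(r)/r$, which is nonnegative and nondecreasing. This proves log-concavity. By (5),
$$0\le1-\psi(r)/r\le\min\{1,\;m\,\mathbb EX_1^2/r^2\}.$$
The bound is integrable on $(0,\infty)$, so $e^rg(r^2)$ increases to a finite limit.

To prove (6), put $b(r)=\psi(r)/r^2=a_1(r)/r^2$. Write $X=\sigma N$, with $N$ standard normal and independent of $\sigma>0$. Differentiating the mixture density gives $b(r)=\mathbb E[\sigma^{-2}\mid R=r]$. Hence
$$\mathbb E\sigma^{-2}=\mathbb Eb(R)<\infty,\qquad \mathbb E\sigma^2=M^2/d,\quad\text{where }M^2=\mathbb ER^2.$$

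In the first integral of (9), use $(1+t)^{-1}\ge e^{-t}$ and $t/(1+t)\le t$. In the second, use $1-v\le e^{-v}$ and extend the range of integration to $(0,\infty)$. Rescaling and averaging over $\sigma$ gives
$$\mathbb E\{r^2+(d+4)\sigma^2\}^{-1/2}\le b(r)\le\mathbb E\{r^2+(d+1)\sigma^2\}^{-1/2}.$$
The left integrand is convex in $\sigma^2$, and the right one is concave in $\sigma^{-2}$. Jensen's inequality yields $h_+\le b\le h_-$, where
$$h_\pm(r)=(r^2+\delta_\pm^2)^{-1/2},\qquad\delta_+^2=\frac{(d+4)M^2}{d},\qquad\delta_-^2=\frac{d+1}{\mathbb Eb(R)}.$$

Apply (8) with $h=1/h_+$, omitting the argument $R$. Since $R^2h_+\le\psi$ and $\mathbb E\psi=d$,
$$M^2\le\mathbb E[\psi/h_+]=d\,\mathbb E[1/h_+]+\mathbb E[R^2h_+]\le M\sqrt{2d(d+2)}+d\le\frac{M^2}2+d(d+3).$$
Thus $M^2\le2d(d+3)$ and $\delta_+^2\le2(d+3)(d+4)$.

Next apply (8) with $h=h_-$:
$$(d-1)\mathbb Eh_-\le\mathbb E[d\,h_--R^2h_-^3]=\mathbb E[\psi h_-]\le\mathbb E[R^2h_-^2]\le1-\delta_-^2(\mathbb Eh_-)^2.$$
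Since $\mathbb Eh_-\ge\mathbb Eb=(d+1)/\delta_-^2$, we obtain
$$\delta_-^2\ge(d-1)(d+1)+(d+1)^2=2d(d+1).$$
This proves (6). $\square$

**Proof of Proposition 4.1.** Write $\psi_n$ and $a^{(n)}$ for the score and the function $a_1$ of $F_n$. Rescale $F_n$ so that $\mathbb E_n(a^{(n)})^2=\mathbb E_n[a^{(n)}\psi_n]$. Proposition 2.1 gives
$$\mathbb E_n(a^{(n)})^2\le(d+1)\mathbb E_nR,\qquad\mathbb E_n(\psi_n-a^{(n)})^2=\{1/e_1(F_n)-1\}\,\mathbb E_n(a^{(n)})^2.$$
By (4), $a^{(n)}(r)\ge k_0\,r\,\mathbb P_n(R\le r)$, where $k_0=\mathbb E(1-B)^m>0$. Chebyshev's association inequality then gives $\mathbb E_n(a^{(n)})^2\ge k_0^2\,\mathbb E_nR^2/3$. Therefore $\mathbb E_nR^2$ is bounded, and $\mathbb E_n(\psi_n-a^{(n)})^2\to0$.

The sequence $F_n$ is thus tight. Let $F$ be a subsequential weak limit, and define $a$ for $F$ by (4), with $a(0)=0$. Along the subsequence, the monotone functions $a^{(n)}$ converge pointwise to the continuous function $a$, hence locally uniformly. Also $a^{(n)}(r)\le r$, and the radii are uniformly integrable. Passing to the limit in (8) gives
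$$\mathbb E[d\,h(R)+Rh'(R)-a(R)h(R)]=0$$
whenever $h$ and $rh'$ are bounded and continuous on $[0,\infty)$.

Taking $h(r)=(1+r/\varepsilon)^{-1}$ and letting $\varepsilon\to0$ shows that $\mathbb P(R=0)=0$. Taking $h$ with compact support in $(0,\infty)$ shows that the law $\nu$ of $R$ satisfies $(r\nu)'=(d-a)\nu$ in the sense of distributions. So $\nu$ has density proportional to $r^{d-1}\exp\{-\int_0^ra(t)\,dt/t\}$. Hence $F$ solves (11), and $F=F_G$. $\square$

**Proof of Theorem 4.3.** Here $q=1$ and $m=d/2$. We write $a$ for $a_0$.

*Existence.* Let $F_*$ have $g_*(s)\propto(1+s)^{-(2m+1)}$. The formula for $G$, normalized to be a density, gives $G_*(y)=(m+1)(1+y)^{-m-2}$. We have
$$\frac{\partial}{\partial v}\Big(\frac{1-v}{1+vs}\Big)^{m+1}=-(m+1)(1+s)\frac{(1-v)^m}{(1+vs)^{m+2}},$$
so (10) gives $a_*(r)=r^2/(1+r^2)$. The score is $\psi_*=2(d+1)a_*$, and (3) holds. By Proposition 2.1, $J=2(d+1)\cdot d/2=d(d+1)$. Thus $\tau_0=(d+2)/(d+1)$.

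*Behavior at the origin.* Let $F$ be any solution of (3). Then $g$ is positive and nonincreasing, and we may take $\psi=\kappa a$ everywhere. By (4), $a$ is continuous and nondecreasing, with $0<a<1$, $a(0+)=0$ and $a(\infty)=1$.

Since $\psi\le1$ near zero, $g(r^2)=O(1/r)$ there. Hence $\mathbb ER^{-1/2}<\infty$, and so $\mathbb EY^{-1/4}<\infty$. It follows that
$$a(r)\le\mathbb P(Y\le r^2)=O(r^{1/2}).$$
Thus $\int_0^1\psi(r)\,dr/r<\infty$, and $g$ is bounded. By (10), $a(r)/r^2$ is nonincreasing, and its limit at zero is
$$\beta=G(0+)/(m+1)\in(0,\infty).$$

*The value of $\kappa$.* Suppose that two solutions $F$ and $\tilde F$ have $\kappa<\tilde\kappa$. Let
$$L=\{\lambda>0:\psi(r)\le\tilde\psi(\lambda r)\text{ for all }r\}.$$
Choose $r_0$ with $\tilde\psi(r_0)\ge\kappa$. Then $\tilde\psi(\lambda r)\ge\kappa\min(1,\lambda^2r^2/r_0^2)$, while $\psi(r)\le\kappa\min(1,\beta r^2)$. So $L$ is not empty. Letting $r\to0$ shows that $\inf L>0$.

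If $\lambda\in L$, the stochastic comparison used in (13) gives $a(r)\le\tilde a(\lambda r)$. With $\theta=(\kappa/\tilde\kappa)^{1/2}<1$, we get
$$\psi(r)\le\theta^2\tilde\psi(\lambda r)\le\tilde\psi(\theta\lambda r).$$
Thus $\theta L\subset L$, which contradicts $\inf L>0$. Every solution therefore has $\kappa=2(d+1)$.

*Uniqueness.* Since $\psi(\infty)=2d+2>d+2$, we have $\mathbb ER^2<\infty$. By (4) and dominated convergence, $r^2\{1-a(r)\}\to m\mathbb EY$ as $r\to\infty$. Define $\ell$ by
$$a(r)=\frac{r^2}{r^2+\ell(r)}.$$
Then $\ell$ extends to a positive continuous function on $[0,\infty]$, with $\ell(0)=1/\beta$ and $\ell(\infty)=m\mathbb EY$. For $F_*$ it is identically 1.

Rescale $F$ so that $\min\ell=1$. Then $\psi\le\psi_*$, so $g/g_*$ is nondecreasing. Suppose that $F\ne F_*$. The ratio $g/g_*$ then starts below 1 and ends above 1, and
$$\mathbb P(R>s)>\mathbb P_*(R>s)\qquad\text{for every }s>0.$$
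This gives $a(r)<a_*(r)$ for all $r>0$, and $\mathbb EY>\mathbb E_*Y$. It also gives $\beta<\beta_*$, because $G(0+)$ is a fixed multiple of $\mathbb ER^{-2}$ when $d>2$, and of $g(0+)$ when $d=2$. Hence $\ell>1$ on all of $[0,\infty]$, a contradiction. $\square$

**Proof of Theorem 4.4.** Formula (7), with $H(z)=\|z\|$ and $A=I_d$, gives $\operatorname{Cov}(D(R),\psi(R))=c_1/2$. Therefore
$$16\operatorname{Var}D(R)/c_1^2\ge4/\operatorname{Var}\psi(R).$$
Equality holds if and only if $\psi(R)=\gamma+\kappa\{D(R)-D(0)\}$ almost surely, for some $\gamma$ and some $\kappa>0$. As in Proposition 2.1, this is a linear differential equation for $g$ on $(0,\infty)$. Since $|D(r)-D(0)|\le r$, it implies $g(r^2)\sim Cr^{-\gamma}$ at zero. The condition $0<g(0+)<\infty$ forces $\gamma=0$, and a unique rescaling makes $\kappa=1$.

Let $U$ be uniform on the unit sphere and independent of $X$. We have $\|z\|=\mathbb E|z^TU|/\mathbb E|U_1|$ and, by symmetry, $\mathbb E|t-X_1|=\mathbb E\max(|t|,|X_1|)$. Hence
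$$D(r)-D(0)=r\,\mathbb Ek(X_1^2/r^2),\qquad k(v)=\frac{\mathbb E(|U_1|-\sqrt v)_+}{\mathbb E|U_1|}.$$
Lemma 6.2 with $p=1$ gives existence, uniqueness, the mixture property and log-concavity. By Jensen's inequality, $r\le D(r)\le(r^2+\mathbb ER^2)^{1/2}$. Thus
$$\psi(r)/r=1-\mathbb ER/r+O(r^{-2}),$$
and integration gives the tail in (i).

For (ii), efficiency of the shape forces $F$ to be a rescaling of $F_G$, which has $0<g(0+)<\infty$. By Theorem 4.2, its density is asymptotic to $Ce^{-\lambda r}$ for some $\lambda>0$. Since $\mathbb ER>0$, no rescaling of the density in (i) has such a tail. $\square$

**Verification of the table in Section 5.** The off-diagonal influence functions of the covariance, Kotz and Tyler estimators are proportional to $r^2u_1u_2$, $ru_1u_2$ and $u_1u_2$. Efficiency requires $\psi$ to be proportional to $r^2$, $r$ and $1$, respectively. The first two cases give the normal and Kotz densities. The third gives a pure power of $r$, which is not integrable.

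For the zonoid estimator, Koshevoy *et al.* (2003) give
$$\tau=\frac d{d+2}\,\mathbb E\Big(\frac{2R}{\mathbb ER}-1\Big)^2.$$
By (8), $\mathbb E[\psi(R)(2R/\mathbb ER-1)]=d+2$ and $\mathbb E\psi(R)=d$. The information bound is therefore attained exactly when $\psi(r)=d(2r/\mathbb ER-1)$. With the scale chosen so that $\mathbb ER=2d$, this says $\psi(r)=r-d$. That is the score of the density proportional to $r^de^{-r}$, which indeed has $\mathbb ER=2d$. $\square$

## References

Barndorff-Nielsen, O. (1977). Exponentially decreasing distributions for the logarithm of particle size. *Proc. R. Soc. Lond. A* 353.

Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22.

Bushell, P. J. (1973). Hilbert's metric and positive contraction mappings in a Banach space. *Arch. Rational Mech. Anal.* 52.

Carlen, E. and Loss, M. (1992). Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. *Geom. Funct. Anal.* 2.

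Chernoff, H., Gastwirth, J. L. and Johns, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.* 38.

Dang, X., Sang, H. and Weatherall, L. (2016). Gini covariance matrix and its affine equivariant version. arXiv:1610.07925.

Dümbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* 50.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Statist. Surveys* 9.

Gerstenberger, C. and Vogel, D. (2015). On the efficiency of Gini's mean difference. *Stat. Methods Appl.* 24.

Hallin, M., Oja, H. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. *Ann. Statist.* 34.

Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* 34.

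Koshevoy, G., Möttönen, J. and Oja, H. (2003). A scatter matrix estimate based on the zonotope. *Ann. Statist.* 31.

Sirkiä, S., Taskinen, S. and Oja, H. (2007). Symmetrised M-estimators of multivariate scatter. *J. Multivariate Anal.* 98.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23.
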